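\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\err}{err}
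\DeclareMathOperator{\med}{med}
\newcommand{\para}[1]{\par\smallskip\textit{#1.}\quad}

\begin{document}

\title[The Price of Unknown Rates]{The Price of Unknown Convergence Rates in
Budgeted Multilevel Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multilevel stochastic gradient descent solves linear-quadratic control problems
under uncertainty at the cost of a multilevel Monte Carlo estimate if its batches
are tuned to the decay exponents $\alpha$ of the bias and $\beta\le2\alpha$ of the
variance. Its budgeted variant tries to learn this tuning from the samples.
We determine how much of the tuned rate any method can keep without knowing the
exponents. Methods access the equation only through solves on the levels, and the
error is taken in the worst case over all problems obeying the usual upper bounds.
Suppose that a solve with mesh size $h$ costs $h^{-\gamma}$ and that the kurtosis of
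the level differences may grow like $h^{-\kappa}$. On the exponents with tuned cost
$\epsilon^{-x}$, $x>2$, the best cost exponent of a single method is then
$x+\min\{2,x\kappa/\gamma\}$. More generally, two explicit inequalities characterize
the rates that one method can attain simultaneously on any given set of exponents.
For bounded kurtosis, the loss is exactly one logarithm of the budget if
$\beta<\gamma$, and there is no loss if $\beta>\gamma$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Computing an optimal control for a partial differential equation (PDE) with random
data takes many PDE solves, and multilevel methods save time by moving most of them
to coarse meshes. The best distribution of the work depends on how fast the bias
and the variance decay under refinement. For a new application, these rates are
rarely known in advance.

Baumgarten and Schneiderhan~\cite{BS} propose a multilevel stochastic gradient
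descent (MLSGD) method for such problems. Let the bias, the variance of the level
differences and the cost of a solve be of order $h^\alpha$, $h^\beta$ and
$h^{-\gamma}$. By \cite[Theorem~5.2 and Corollary~6.2]{BS}, there are batches
for which a CPU-time budget $T$ yields an error of order $T^{-\delta}$, up to a
logarithm if $\beta=\gamma$, where
\begin{equation}\label{eq:delta}
 \delta(\alpha,\beta)\coloneqq\min\Big\{\frac12,\frac{\alpha}{2\alpha+\gamma-\beta}\Big\}.
\end{equation}
We call $\delta$ the tuned rate, since these batches depend on $\alpha$ and $\beta$.
The budgeted method \cite[Algorithm~3]{BS} instead fits $\alpha$ by regression and
estimates the variances while it runs. We ask whether the bound $T^{-\delta}$ can be
extended from the tuned batches to this or any other self-tuning method. It cannot,
and we determine the size of the gap.

Multilevel Monte Carlo (MLMC) complexity bounds are given in \cite{CGST,Giles}, and
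multilevel gradient estimators are analyzed in \cite{HCH,VBV}. Estimating the rates
at runtime is common practice \cite{CHNST,Giles}, and \cite{Giles} warns that a large
kurtosis makes the variance estimates unreliable. The formulation with a fixed
budget appears in \cite{BKW} and is developed further in \cite{B26}. Recent work
treats risk-averse objectives \cite{BGSV} and convex optimization with expensive
gradient accuracy \cite{PJ}. Lower bounds that match multilevel methods, such as
those of \cite{CDMR,Heinrich}, concern one class of known regularity. We are not
aware of a lower bound for multilevel methods with unknown exponents.

The closest results come from statistics. Lepski\u{\i} \cite{Lepski} showed that
estimating a function value under unknown smoothness costs a logarithm, and our
logarithmic lower bound follows the argument of Brown and Low \cite{BL}. Cai and
Low \cite{CL} describe the cost of adaptation in Gaussian models by a modulus
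between pairs of classes, and our pairwise criterion is in this spirit. Hiding a
mean in a rare event goes back to \cite{BahSav}; for the role of the kurtosis see
\cite{DLLO,HJLO}. Our upper bounds use the median of means \cite{HS,NY},
thresholding \cite{DJ} and sequential elimination as in \cite{MN}. What is particular
to the multilevel problem is that the noise has an unknown decay rate of its own,
and that the method decides how to spend its budget. We obtain the following results
in the model of Section~\ref{sec:assumptions}: a method sees only solves on the
levels, $\beta\le 2\alpha$, and errors are worst-case errors over classes defined by
upper bounds.

\para{A polynomial lower bound}
Suppose that a method has to serve two pairs of exponents. Without a bound on the
kurtosis, its error on one of them is as large as if the worse bias and the worse
variance occurred together (Theorem~\ref{thm:cross}). For example, two classes with
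tuned cost $\epsilon^{-3}$ can have joint cost $\epsilon^{-4}$. This already happens
for linear finite elements on an interval (Corollary~\ref{cor:fe}).

\para{All attainable rates}
Let the kurtosis be of order at most $h^{-\kappa}$, with $\kappa\in[0,\infty]$ known.
Theorem~\ref{thm:main} gives necessary and sufficient conditions for a family of
rates to be attained by one method. In particular, the best common cost exponent on
the classes with tuned cost $\epsilon^{-x}$, $x>2$, is $x+\min\{2,x\kappa/\gamma\}$.
For $\kappa\ge\gamma$ it equals $x+2$, the exponent that a tuned single-level method
guarantees on these classes. Knowing one exponent, or a monotone relation between
the two, removes the polynomial loss (Corollary~\ref{cor:price}).

\para{The exact rate for bounded kurtosis}
For $\kappa=0$, one sequential method has error of order $(T/\log T)^{-\delta}$
whenever $\beta<\gamma$, and $T^{-1/2}$ whenever $\beta>\gamma$. No method that
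attains the exponents $\delta$ on all classes can reduce this logarithm on any class
with $\beta<\gamma$ (Theorem~\ref{thm:seq}).

\section{Assumptions and Notations}\label{sec:assumptions}

We fix $B\ge8$, $\gamma>0$ and $\kappa\in[0,\infty]$, which are known to all methods.
The unknown exponents lie in
$\Theta\coloneqq\{(\alpha,\beta)\colon0<\beta\le2\alpha\}$, where
$\delta(\alpha,\beta)\le\alpha/\gamma$. Constants hidden in $\lesssim$ may depend on
$B,\gamma,\kappa$ and the exponents, but not on the budget, the control or the
individual problem. Bounds with $\lesssim$ are meant for large budgets.

\subsection{Optimization Problem}

Let $W\subseteq L^2(\mathcal D)$ be a separable Hilbert space with norm
$\norm{\cdot}$, and let $Z\subset W$ be non-empty, closed and convex, with
projection $\pi_Z$.

\begin{problem}[Optimal Control under Uncertainty]\label{prob:ocp}
For a target $\bd\in W$ and a random linear PDE operator $\mathcal G[\omega]$, find
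the minimizer $\bz^*\in Z$ of
\[
 J(\bz)\coloneqq\tfrac12\EE\norm{\bu-\bd}^2+\tfrac12\norm{\bz}^2,
 \qquad \mathcal G[\omega]\bu=\bz .
\]
\end{problem}

This is \cite[Problem~2.1]{BS} with cost factor $\lambda=1$, to which any $\lambda>0$
reduces by rescaling $\mathcal G$ and $\bd$. With the adjoint $\bq$ given by
$\mathcal G^*[\omega]\bq=\bd-\bu$, we have $\nabla J(\bz)=\bz-\EE[\bq]$. Throughout we
suppose that the Hessian of the quadratic functional $J$ has its spectrum in $[1,B]$
and that $\operatorname{diam}Z\le B$.

\subsection{Approximation}

Level $\ell\ge0$ has mesh size $h_\ell=2^{-\ell}$ and provides approximations
$\bu_\ell,\bq_\ell\in W$, which depend on $\omega$ and $\bz$. We set
\[
 \bp_0\coloneqq\bq_0,\quad \bp_\ell\coloneqq\bq_\ell-\bq_{\ell-1},\quad
 \bmm_\ell\coloneqq\EE[\bp_\ell],\quad
 \sigma_\ell^2\coloneqq\EE\norm{\bp_\ell-\bmm_\ell}^2 .
\]

\begin{assumption}\label{ass:ml}
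For all $\bz\in Z$ we have $\EE[\bq]=\sum_{\ell\ge0}\bmm_\ell$ and, for all $\ell\ge0$,
\begin{equation}\label{eq:class}
 \norm{\bmm_\ell}\le Bh_\ell^{\alpha},\qquad
 \sigma_\ell\le Bh_\ell^{\beta/2},\qquad
 \EE\norm{\bp_\ell-\bmm_\ell}^4\le Bh_\ell^{-\kappa}\sigma_\ell^4 .
\end{equation}
The last condition is dropped if $\kappa=\infty$.
\end{assumption}

Let $\cC(\alpha,\beta)$ be the class of all problems, together with their levels,
that satisfy Assumption~\ref{ass:ml}. A \emph{method} is given $W,Z,\bd$ and a budget
$T$. Let $\omega^{(1)},\omega^{(2)},\dots$ be independent samples. A query
$(i,\ell,\bz)$ returns $\bu_\ell$ and $\bq_\ell$ for the sample $\omega^{(i)}$ and the
control $\bz$, at cost $h_\ell^{-\gamma}$. The queries and the output
$\widehat\bz\in W$ may depend measurably on all previous answers and on an
independent random seed. The total cost must not exceed $T$. As in the knapsack
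problem \cite[Problem~6.1]{BS}, only the solves are charged. We write
\[
 \err(T;\alpha,\beta)\coloneqq\sup_{\cC(\alpha,\beta)}
 \big(\EE\norm{\widehat\bz-\bz^*}^2\big)^{1/2}.
\]

\begin{problem}[Attainable Rates]\label{prob:rates}
Given $\cS\subseteq\Theta$, find all $r\colon\cS\to(0,\infty)$ for which one method
satisfies $\err(T;\alpha,\beta)\le T^{-r(\alpha,\beta)+o(1)}$ as $T\to\infty$ for
every $(\alpha,\beta)\in\cS$. We call such an $r$ \emph{attainable} on $\cS$.
\end{problem}

\begin{remark}
\begin{enumerate}
\item Up to the constants, the first two bounds in \eqref{eq:class} are the bias and
variance bounds on the adjoint in \cite[Assumption~2.3]{BS}, taken uniformly in the
control. No kurtosis bound is imposed there, which corresponds to $\kappa=\infty$.
The additional condition on the iterates in that assumption is not used here.
\item A method may revisit samples and need not be a gradient method.
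\cite[Algorithm~3]{BS}, stopped when the budget is spent, is a method in our sense.
Since $T$ is the total CPU time, the lower bounds hold for any number of processors
and any amount of memory. The upper bounds impose no memory constraint.
\end{enumerate}
\end{remark}

\subsection{Example PDE}\label{subsec:example}

The lower bounds use a diffusion coefficient with a component that becomes visible
only from some level on. Let $\mathcal D=(0,1)^2$, $W=L^2(\mathcal D)$,
$Z=\{\bz\colon|\bz|\le1\text{ a.e.}\}$ and $\bd=2\sin(\pi x_1)\sin(\pi x_2)$. With
Dirichlet conditions, $\cK\coloneqq2\pi^2(-\Delta)^{-1}$ is self-adjoint, and
\begin{equation}\label{eq:K}
 \norm{\cK}=1,\qquad \cK\bd=\bd,\qquad \norm{\bd}=1,\qquad |\bd|\le2 .
\end{equation}
Choose a level $\ell\ge1$, a number $v\in[0,1]$ and a random variable $Y\ge-\frac12$
with finitely many values. Let $\xi$ be a fair random sign independent of $Y$, and put
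\[
 s_0\coloneqq2+\xi,\qquad s\coloneqq2+Y+\xi\sqrt{1-v}\ \ge\tfrac12 .
\]
The state equation is $-\operatorname{div}((2\pi^2s)^{-1}\nabla\bu)=\bz$. Hence
$\bu=s\cK\bz$ and $\bq=s\bd-s^2\cK^2\bz$. The levels $j\ge\ell$ return these exact
solutions, and the levels $j<\ell$ return them with $s_0$ in place of $s$.
Corollary~\ref{cor:fe} gives a version with finite elements.

\begin{lemma}\label{lem:example}
Suppose that $\mu_1\coloneqq-\EE[Y]$ and $\mu_2\coloneqq v-\EE[Y^2]$ are non-negative.
\begin{enumerate}
\item The Hessian has its spectrum in $[1,6]$, and $\bz^*=(\frac13+g)\bd$ with
$g\ge(\mu_1+\mu_2)/18$. If $\mu_1=\mu_2=0$, then $g=0$.
\item On all levels $j\ne\ell$, \eqref{eq:class} holds for all exponents. If each
value of $Y$ has probability at least $p_{\min}$, then
\[
 \norm{\bmm_\ell}\le5(\mu_1+\mu_2),\quad
 \norm{\bp_\ell}\le8(|Y|+Y^2+v),\quad
 \EE\norm{\bp_\ell-\bmm_\ell}^4\le\frac{2\sigma_\ell^4}{p_{\min}} .
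\]
\item Let $M\coloneqq\lfloor Th_\ell^\gamma\rfloor$. The output of any method has the
law of $F(U,Y_1,\dots,Y_M)$, where the $Y_i$ are independent copies of $Y$ and $U$ is
independent of them. For given $\ell$ and $v$, neither $F$ nor the law of $U$ depends
on the law of $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $\EE[s]=2-\mu_1$ and $\EE[s^2]=5-4\mu_1-\mu_2$, and the Hessian is
$1+\EE[s^2]\cK^2$. The unconstrained minimizer is $\EE[s]\,\bd/(1+\EE[s^2])$. It
belongs to $Z$ because $0<\EE[s]\le\frac12(1+\EE[s^2])$. Subtracting $\frac13$ gives
$g=(\mu_1+\mu_2)/(3+3\EE[s^2])$, and the denominator is at most $18$.

(2) Note that $\norm{\bz}\le1$ on $Z$. The difference
$\bp_0=2\bd-5\cK^2\bz+\xi(\bd-4\cK^2\bz)$ satisfies \eqref{eq:class}, and $\bp_j=0$ for
$j\notin\{0,\ell\}$. Further,
\[
 \bmm_\ell=-\mu_1\bd+(4\mu_1+\mu_2)\cK^2\bz,\qquad
 \bp_\ell=(s-s_0)\big(\bd-(s+s_0)\cK^2\bz\big).
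\]
Since $|s-s_0|\le|Y|+v$ and $0<s+s_0\le6+|Y|$, we obtain
$\norm{\bp_\ell}\le(|Y|+v)(7+|Y|)$, and the first two bounds follow. Each value of
$(\xi,Y)$ has probability at least $p_{\min}/2$. Thus
$\norm{\bp_\ell-\bmm_\ell}^2\le2\sigma_\ell^2/p_{\min}$ almost surely, which gives
the third.

(3) Let $U$ consist of the seed and the signs of all samples. Answers on levels below
$\ell$ do not involve $Y$. By independence, we may therefore draw the value of $Y$ for
a sample when it is first queried on a level $j\ge\ell$. The budget allows this for at
most $M$ samples.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We apply Lemma~\ref{lem:example} to two choices of $Y$. The first contains a rare
event and leads to a polynomial loss. The second has bounded kurtosis and leads to a
logarithmic loss.

\subsection{Rare Events}

Suppose that all samples drawn on a level show the same small shift. The shift may be
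a bias, in which case the method has to include it. It may also be cancelled by an
event that has not occurred yet, in which case the method has to ignore it. The first
explanation needs a small $\alpha$, and the second a small $\beta$. For
$\beta'\le2\alpha$ we define the cross rate
\begin{equation}\label{eq:crossrate}
 \delta^\times(\alpha,\beta')\coloneqq
 \frac{\alpha}{\gamma+\min\{2\alpha-\beta',\kappa\}} .
\end{equation}

\begin{theorem}[Cross Lower Bound]\label{thm:cross}
Let $(\alpha,\beta),(\alpha',\beta')\in\Theta$ with $\beta'\le2\alpha$. Every method
satisfies, for all $T>1$,
\[
 \max\big\{\err(T;\alpha,\beta),\ \err(T;\alpha',\beta')\big\}
 \ \ge\ \frac{2^{-\alpha}}{320}\,T^{-\delta^\times(\alpha,\beta')} .
\]
\end{theorem}

\begin{proof}
We first construct one problem in each class and then compare the outputs on them.

(i) Let $\zeta\coloneqq\min\{2\alpha-\beta',\kappa\}$, and let $h=h_\ell$ be the largest
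mesh size with $Th^{\gamma+\zeta}\le1$. Then $\ell\ge1$ and
$h\ge\frac12T^{-1/(\gamma+\zeta)}$. Define $p$, $H$, $y>0$ and $v$ by
\[
 p=\tfrac14h^\zeta,\qquad H=h^{\alpha-\zeta},\qquad y+y^2=H,\qquad v=y^2p(1-p).
\]
Then $yp+(yp)^2+v=pH=\frac14h^\alpha$. In particular, $yp\le\frac12$ and $v\le1$. Both
problems use this $\ell$ and this $v$.

In the first problem, $Y=-yp$ is constant. Here $\mu_1=yp$ and $\mu_2=y^2p(1-2p)$, so
$\mu_1+\mu_2\ge\frac12pH=\frac18h^\alpha$. Lemma~\ref{lem:example}(2) with
$p_{\min}=1$ gives $\norm{\bp_\ell}\le2h^\alpha\le2h^{\beta/2}$ and the kurtosis bound.
This problem belongs to $\cC(\alpha,\beta)$.

In the second problem, $Y=y(1-p)$ with probability $p$, and $Y=-yp$ otherwise. Now
$\mu_1=\mu_2=0$, so $\bmm_\ell=0$. We have $\norm{\bp_\ell}\le8(H+v)\le10H$ on the rare
event and $\norm{\bp_\ell}\le8pH$ otherwise. Hence
\[
 \sigma_\ell^2\le100pH^2+64p^2H^2\le116pH^2=29h^{2\alpha-\zeta}\le B^2h^{\beta'} .
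\]
Since $2/p=8h^{-\zeta}$ and $\zeta\le\kappa$, the kurtosis bound holds as well. This
problem belongs to $\cC(\alpha',\beta')$.

(ii) Denote the two minimizers by $\bz_1^*,\bz_2^*$ and the root mean square errors of
the method by $e_1,e_2$. By Lemma~\ref{lem:example}(1),
$\norm{\bz_1^*-\bz_2^*}\ge h^\alpha/144$. The output on the first problem is
$\widehat\bz_1=F(U,-yp,\dots,-yp)$. On the second problem, the event
$Y_1=\dots=Y_M=-yp$ is independent of $U$ and has probability at least
$1-pM\ge\frac34$. Thus $e_2^2\ge\frac34\EE\norm{\widehat\bz_1-\bz_2^*}^2$. The triangle
inequality gives $h^\alpha/144\le e_1+\sqrt{4/3}\,e_2$, and so
$\max\{e_1,e_2\}\ge h^\alpha/320$.
\end{proof}

For $\gamma=3$ and $\kappa\ge1$, the exponents $(1,2)$ and $(2,1)$ both have the tuned
rate $\frac13$, while $\delta^\times(1,1)=\frac14$. The same rates arise for
$\gamma=1$, $\kappa=\infty$ and the exponents $(\frac13,\frac23)$ and
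$(\frac23,\frac13)$. The latter case occurs for a standard discretization with its
natural cost.

\begin{corollary}\label{cor:fe}
In Theorem~\ref{thm:cross}, let $\kappa=\infty$, $\alpha<1$, $\alpha'\le1$ and
$\alpha\le\beta'$, and let $B$ exceed a sufficiently large absolute constant. Then a
lower bound of order $T^{-\delta^\times(\alpha,\beta')}$ already holds for diffusion
problems on $(0,1)$ whose coefficients lie between two absolute positive constants,
discretized by linear finite elements with one evaluation of the coefficient per cell.
\end{corollary}

\begin{proof}
Take $s_0$ and $s$ from either problem above. Now $H\le1$, so
$-\frac14\le s-s_0\le\frac54$. Use cells that are closed on the left and open on the
right. Let $\chi$ be the indicator of the right halves of the cells of level $\ell-1$,
and consider
\[
 -(\bu'/w)'=\bz,\quad \bu'(0)=\bu(1)=0,\qquad
 w\coloneqq\tfrac{\pi^2}{4}\big(s_0+2(s-s_0)\chi\big).
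\]
Then $\frac12\le\frac{4}{\pi^2}w\le\frac{11}{2}$. With $(I\bz)(x)=\int_0^x\bz$, the
solution operator is $S=I^*wI$. On level $j$, let $w_j$ be the cellwise constant
function given by the values of $w$ at the left endpoints, and let $\Pi_j$ be the
projection onto cellwise constants. The finite element solution operator, used for
state and adjoint, is $S_j=I^*w_j\Pi_jI$. We have $w_j=\frac{\pi^2}{4}s_0$ for
$j<\ell$ and $w_j=w$ for $j\ge\ell$. So Lemma~\ref{lem:example}(3) remains valid.

The operator $\cK=\frac{\pi^2}{4}I^*I$ and the target $\bd=\sqrt2\cos(\pi x/2)$ satisfy
\eqref{eq:K}, which is all that Lemma~\ref{lem:example} requires of them. From
$\norm{(1-\Pi_j)I}\le h_j$ and $\Pi_{\ell-1}(2\chi-1)\Pi_{\ell-1}=0$ we get, in operator
norm and with absolute constants,
\[
 S_j=s_0\cK+\cO(h_j)\ \ (j<\ell),\qquad S_j=S+\cO(h_j)\ \ (j\ge\ell),\qquad
 S=s\cK+\cO(h_\ell).
\]
Thus every $\bp_j$ differs by $\cO(h_j)$ from its value in
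Section~\ref{subsec:example}, uniformly in $\omega$ and $\bz\in Z$. Since
$\alpha,\alpha',\beta/2,\beta'/2\le1$, both problems stay in their classes for large
$B$. On $Z$ the gradients change by $\cO(h_\ell)=o(h_\ell^\alpha)$, and by strong
convexity so do the minimizers. Step (ii) of the previous proof now applies.
\end{proof}

\subsection{Bounded Kurtosis}

The next theorem holds for every $\kappa$, including $\kappa=0$. Its first part is the
standard two-point bound, which shows that the tuned rate cannot be exceeded.

\begin{theorem}[Logarithmic Lower Bound]\label{thm:log}
Let $(\alpha,\beta)\in\Theta$ and $\delta=\delta(\alpha,\beta)$.
\begin{enumerate}
\item Every method satisfies $\err(T;\alpha,\beta)\gtrsim T^{-\delta}$.
\item Let $\beta<\gamma$. If a method satisfies
$\err(T;\alpha',\beta)=\cO(T^{-\delta-\eta})$ for some $\alpha'>\alpha$ and $\eta>0$,
then $\err(T;\alpha,\beta)\gtrsim\eta^\delta(T/\log T)^{-\delta}$.
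\end{enumerate}
\end{theorem}

\begin{proof}
Take $h=h_\ell$ with $\ell\ge1$, and $0<t\le\frac12h^{\alpha-\beta/2}$. Put
$y=\frac14h^{\beta/2}$ and $v=y^2$, and let $Y\in\{-y,y\}$. In the first problem,
$\PP(Y=-y)=\frac12(1+t)$, so that $\mu_1=ty\le\frac18h^\alpha$ and $\mu_2=0$. In the
second, $Y$ is symmetric and $\mu_1=\mu_2=0$. In both, $p_{\min}\ge\frac14$ and
$\norm{\bp_\ell}\le3h^{\beta/2}$. By Lemma~\ref{lem:example}, the first problem belongs
to $\cC(\alpha,\beta)$, the second belongs to $\cC(\alpha',\beta)$ for every
$\alpha'\ge\alpha$, and $\norm{\bz_1^*-\bz_2^*}\ge ty/18$.

The density of $(Y_1,\dots,Y_M)$ under the first law with respect to the second has
second moment $(1+t^2)^M$. By the Cauchy--Schwarz inequality,
\[
 \EE_1\norm{\widehat\bz-\bz_2^*}
 \le(1+t^2)^{M/2}\big(\EE_2\norm{\widehat\bz-\bz_2^*}^2\big)^{1/2}.
\]
Together with the triangle inequality, this yields
\begin{equation}\label{eq:tilt}
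 \tfrac1{72}\,t\,h^{\beta/2}\le\err(T;\alpha,\beta)
 +\exp\big(\tfrac12Th^\gamma t^2\big)\err(T;\alpha',\beta).
\end{equation}

For (1), let $\alpha'=\alpha$. The choice $\ell=1$, $t=T^{-1/2}$ is admissible for large
$T$ and gives the bound $T^{-1/2}$. The choice $t=\frac12h^{\alpha-\beta/2}$, with the
largest $h$ such that $Th^{2\alpha+\gamma-\beta}\le1$, gives the bound
$T^{-\alpha/(2\alpha+\gamma-\beta)}$.

For (2), take $t=\frac12h^{\alpha-\beta/2}$ and the largest $h$ with
$Th^{2\alpha+\gamma-\beta}\le\eta\log T$. The left-hand side of \eqref{eq:tilt} is
$h^\alpha/144\gtrsim\eta^\delta(T/\log T)^{-\delta}$. The exponential is at most
$T^{\eta/8}$, so the last term is $o(T^{-\delta})$.
\end{proof}

\section{Screened Multilevel Stochastic Gradient Descent}\label{sec:screened}

We now show that Theorems~\ref{thm:cross} and~\ref{thm:log}(1) are the only
obstructions in Problem~\ref{prob:rates}. The method keeps the iteration of MLSGD, but
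decides for each level whether its estimate enters the gradient.

\subsection{Algorithm}

Algorithm~\ref{alg:screened} is given the set $\cS$ and the desired rates $r$. Its
estimator has a parameter $\tau\ge2$. Let $N\coloneqq\lceil2\log_2\tau\rceil$, and let
$L$ be the largest level with $\tau h_L^\gamma\ge1$. A \emph{block} on level
$\ell\le L$ is the average of $b_\ell\coloneqq\lceil\tau h_\ell^\gamma\rceil$ fresh
samples of $\bp_\ell$. It costs at most $4\tau$, and its standard deviation is
\begin{equation}\label{eq:nu}
 \nu_\ell\coloneqq\sigma_\ell/\sqrt{b_\ell}\le B\,n_\ell(\beta),\qquad
 n_\ell(\beta)\coloneqq\big(h_\ell^{\beta-\gamma}/\tau\big)^{1/2}.
\end{equation}

\para{Medians and variances}
Given $N$ points in a Hilbert space, consider the closed balls that are centered at one
of them and contain more than half of them. We write $\med$ for the center of a
smallest such ball, with ties broken by the index. A level is \emph{resolved} if
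$\kappa<\infty$ and $\tau h_\ell^{\gamma+\kappa}\ge1$. On a resolved level we form $N$
averages, each of $\lceil48^2Bh_\ell^{-\kappa}\rceil$ fresh copies of
$\frac12\norm{\bp_\ell-\bp_\ell'}^2$, where $\bp_\ell'$ is an independent copy of
$\bp_\ell$. We let $\widehat\sigma_\ell^2$ be twice their $\med$, and set
$\widehat\nu_\ell\coloneqq\widehat\sigma_\ell/\sqrt{b_\ell}$. By a geometric sum, all
these variance estimates together cost $\cO(N\tau)$.

\para{The estimation function}
A resolved level is kept if its estimated mean stands out from its estimated noise. On
the other levels the noise cannot be estimated reliably. There we keep an estimate if
some class in $\cS$ allows a mean of this size and needs an error below it. This is
expressed by the Borel set
\[
 A_\ell\coloneqq\bigcup_{(\alpha,\beta)\in\cS}
 \big\{x\colon\tau^{-r(\alpha,\beta)}<x\le h_\ell^\alpha\big\}.
\]
Kept estimates are projected by $\pi_B$ onto the closed ball of radius $B$ around $0$.
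This ball contains $\bmm_\ell$, so the projection does not increase the error.

\para{The descent function}
The budgets of the steps grow geometrically, and their sum is at most $T$. The
estimation function costs at most $C\tau\log^2\tau$ with a known constant $C$. In each
step we use the largest $\tau$ for which this bound fits into the budget $T_k$. If no
$\tau\ge2$ fits, the estimate is $0$.

\begin{algorithm}
\caption{Screened MLSGD}\label{alg:screened}
\begin{algorithmic}
\Function{Descent}{$\bz^{(0)}\in Z$, $T$}
 \State $\rho\gets1-1/B$,\quad $K\gets\lceil B\log T\rceil$
 \For{$k=0,\dots,K-1$}
  \State choose $\tau$ for the budget $T_k\coloneqq\rho^{K-1-k}T/B$
  \State $\widehat\bq\gets\textsc{ScreenedEstimation}(\bz^{(k)},\tau)$
  \State $\bz^{(k+1)}\gets\pi_Z\big(\bz^{(k)}-B^{-1}(\bz^{(k)}-\widehat\bq)\big)$
 \EndFor
 \State \Return $\bz^{(K)}$
\EndFunction
\Statex
\Function{ScreenedEstimation}{$\bz$, $\tau$}
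 \For{$\ell=0,\dots,L$}
  \State $\widehat\bmm_\ell\gets\med$ of $N$ blocks on level $\ell$
  \If{$\ell$ is resolved}
   \State keep $\ell$ if $\norm{\widehat\bmm_\ell}>24\,\widehat\nu_\ell$
  \Else
   \State keep $\ell$ if $\norm{\widehat\bmm_\ell}/(13B)\in A_\ell$
  \EndIf
 \EndFor
 \State \Return $\sum_{\ell\text{ kept}}\pi_B(\widehat\bmm_\ell)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We begin with two lemmas of a standard kind, on the median of means \cite{HS,NY} and
on the descent with geometric budgets (cf.\ \cite{BS,VBV}).

\begin{lemma}\label{lem:median}
Each of the statements $\norm{\widehat\bmm_\ell-\bmm_\ell}\le12\nu_\ell$ and, on a
resolved level, $\nu_\ell\le\widehat\nu_\ell\le2\nu_\ell$ fails with probability at most
$\tau^{-2}$.
\end{lemma}

\begin{proof}
Let $X_1,\dots,X_N$ be independent with $\EE\norm{X_i-x}^2\le\nu^2$. Call $X_i$ good if
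$\norm{X_i-x}\le4\nu$. By Markov's inequality, at least half of the points are not good
with probability at most $2^N16^{-N/2}\le\tau^{-2}$. Otherwise the ball of radius
$8\nu$ around a good point contains a majority. The selected ball then has radius at
most $8\nu$ and contains a good point, so its center is within $12\nu$ of $x$. This
proves the first claim.

The variable $\frac12\norm{\bp_\ell-\bp_\ell'}^2$ has mean $\sigma_\ell^2$ and second
moment at most $4Bh_\ell^{-\kappa}\sigma_\ell^4$. The averages therefore have standard
deviation at most $\sigma_\ell^2/24$. The same argument gives
$\sigma_\ell^2\le\widehat\sigma_\ell^2\le3\sigma_\ell^2$.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $0<r\le\frac12$ and $a\ge0$. Suppose that for every $\bz\in Z$ and every budget
$T'>0$ an estimator of $\EE[\bq]$ has root mean square error at most
$C(T')^{-r}\log^a(2+T')$. Then \textsc{Descent} with this estimator has root mean square
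error $\cO(T^{-r}\log^aT)$, with a constant depending only on $B$, $C$ and $a$.
\end{lemma}

\begin{proof}
The map $\bz\mapsto\pi_Z(\bz-B^{-1}\nabla J(\bz))$ fixes $\bz^*$ and is a contraction with
factor $\rho$. Since each step uses fresh samples, the root mean square errors satisfy
$e_{k+1}\le\rho e_k+B^{-1}CT_k^{-r}\log^a(2+T)$. Hence
\[
 e_K\le B\rho^K+CB^{r-1}T^{-r}\log^a(2+T)\sum_{j\ge0}\rho^{j(1-r)} .
\]
It remains to note that $\rho^K\le T^{-1}$ and $1-r\ge\frac12$.
\end{proof}

\begin{theorem}[Characterization of the Attainable Rates]\label{thm:main}
Let $\cS\subseteq\Theta$. A function $r\colon\cS\to(0,\infty)$ is attainable if and only
if, for all $(\alpha,\beta),(\alpha',\beta')\in\cS$,
\begin{subequations}\label{eq:conditions}
\begin{align}
 r(\alpha,\beta)&\le\delta(\alpha,\beta),\label{eq:cond-a}\\
 \min\{r(\alpha,\beta),r(\alpha',\beta')\}&\le\delta^\times(\alpha,\beta')
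 \qquad\text{whenever }\beta'\le2\alpha.\label{eq:cond-b}
\end{align}
\end{subequations}
In this case, Algorithm~\ref{alg:screened} satisfies
$\err(T;\alpha,\beta)\lesssim T^{-r(\alpha,\beta)}\log^2T$ for all $(\alpha,\beta)\in\cS$.
\end{theorem}

\begin{proof}
Necessity follows from Theorems~\ref{thm:log}(1) and~\ref{thm:cross}. For sufficiency,
we turn \eqref{eq:conditions} into an inequality on each level, bound the error of each
level, and sum.

(i) Let $(\alpha,\beta),(\alpha',\beta')\in\cS$. If $\beta'\ge\gamma$, then
$n_\ell(\beta')\le\tau^{-1/2}$. If $\beta'<\gamma$, then $n_\ell(\beta')$ increases with
$\ell$ and $h_\ell^\alpha$ decreases. Their minimum is at most their value at the
crossing point, that is,
\begin{equation}\label{eq:crossing}
 \min\{h_\ell^\alpha,n_\ell(\beta')\}\le\tau^{-\alpha/(2\alpha+\gamma-\beta')} .
\end{equation}
Taking $\beta'=\beta$ and using \eqref{eq:cond-a}, we obtain on every level
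\begin{equation}\label{eq:single}
 \min\{h_\ell^\alpha,n_\ell(\beta)\}\le\tau^{-r(\alpha,\beta)} .
\end{equation}
We claim that on every unresolved level
\begin{equation}\label{eq:pair}
 \min\{h_\ell^\alpha,n_\ell(\beta')\}
 \le\max\{\tau^{-r(\alpha,\beta)},\tau^{-r(\alpha',\beta')}\}.
\end{equation}
For $\beta'\ge\gamma$ this follows from $r\le\frac12$. For $2\alpha<\beta'<\gamma$, the
exponent $\alpha/(2\alpha+\gamma-\beta')$ in \eqref{eq:crossing} exceeds
$\alpha/\gamma\ge r(\alpha,\beta)$. In the remaining case we combine
\eqref{eq:crossing} with $h_\ell^\alpha\le\tau^{-\alpha/(\gamma+\kappa)}$, which holds on
unresolved levels. This bounds the minimum by $\tau^{-\delta^\times(\alpha,\beta')}$, and
\eqref{eq:cond-b} gives \eqref{eq:pair}.

(ii) Fix a problem in $\cC(\alpha,\beta)$ with $(\alpha,\beta)\in\cS$, and a control
$\bz\in Z$. Put $\epsilon=\tau^{-r(\alpha,\beta)}$, and suppose that all statements of
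Lemma~\ref{lem:median} hold. For a level $\ell\le L$, abbreviate $a=h_\ell^\alpha$ and
$n=n_\ell(\beta)$, so that $\min\{a,n\}\le\epsilon$ by \eqref{eq:single}. We show that
this level contributes an error of at most $60B\epsilon$.

Let $\ell$ be resolved. If it is kept, its error is at most
$12\nu_\ell<\norm{\bmm_\ell}$. If not, its error is $\norm{\bmm_\ell}\le60\nu_\ell$. In
both cases the error is at most $60\min\{\norm{\bmm_\ell},\nu_\ell\}\le60B\epsilon$.

Let $\ell$ be unresolved, and put $x=\norm{\widehat\bmm_\ell}/(13B)$. From
$\norm{\bmm_\ell}\le Ba$ and $\norm{\widehat\bmm_\ell-\bmm_\ell}\le12Bn$ we get
$x\le\max\{a,n\}$.
\begin{itemize}
\item Suppose that $\ell$ is kept. If $n\le\epsilon$, the error is at most
$12B\epsilon$. Otherwise $a\le\epsilon<n$, and so $x\le n$. Since $x\in A_\ell$, there
is $(\tilde\alpha,\tilde\beta)\in\cS$ with
$\tilde\epsilon\coloneqq\tau^{-r(\tilde\alpha,\tilde\beta)}<x\le h_\ell^{\tilde\alpha}$.
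By \eqref{eq:pair},
$x\le\min\{h_\ell^{\tilde\alpha},n\}\le\max\{\tilde\epsilon,\epsilon\}$. As
$x>\tilde\epsilon$, this forces $x\le\epsilon$. The error is then at most
$13Bx+Ba\le14B\epsilon$.
\item Suppose that $\ell$ is not kept. If $a\le\epsilon$, the error is at most
$B\epsilon$. Otherwise $n\le\epsilon<a$, and so $x\le a$. Since $x\notin A_\ell$, we have
$x\le\epsilon$. The error is then $\norm{\bmm_\ell}\le13Bx+12Bn\le25B\epsilon$.
\end{itemize}

(iii) The levels above $L$ contribute
$\sum_{\ell>L}\norm{\bmm_\ell}\lesssim\tau^{-\alpha/\gamma}\le\epsilon$. The event used
in (ii) fails with probability at most $2(L+1)\tau^{-2}$, and no level ever contributes
more than $2B$. As $L\lesssim\log\tau$ and $\epsilon\ge\tau^{-1/2}$, the root mean square
error of the estimator is $\cO(\epsilon\log\tau)$. A large budget $T'$ allows $\tau$ of
order $T'/\log^2T'$, and for bounded budgets the error is bounded. Since $r\le\frac12$,
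Lemma~\ref{lem:descent} applies with the power $\log^2$.
\end{proof}

To read the theorem in terms of cost, note that a rate $r$ corresponds to the cost
$\epsilon^{-1/r}$ for the accuracy $\epsilon$.

\begin{corollary}[The Price of Unknown Exponents]\label{cor:price}
Let $\Phi(x)\coloneqq x+\min\{2,x\kappa/\gamma\}$.
\begin{enumerate}
\item The rate $1/\Phi(1/\delta)$ is attainable on $\Theta$. For every $x>2$, the
largest constant rate attainable on
$\{(\alpha,\beta)\in\Theta\colon\delta(\alpha,\beta)=1/x\}$ is $1/\Phi(x)$. In
particular, $\delta$ is attainable on $\Theta$ if and only if $\kappa=0$.
\item If $\cS$ is totally ordered componentwise, then $\delta$ is attainable on $\cS$.
The converse holds if $\kappa=\infty$ and $\beta\le\gamma$ on $\cS$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) With $x=1/\delta(\alpha,\beta)\ge\gamma/\alpha$, we have
$1/\delta^\times(\alpha,\beta')\le\gamma/\alpha+\min\{2,\kappa/\alpha\}\le\Phi(x)$. So
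$1/\Phi(1/\delta)$ satisfies \eqref{eq:conditions}. Conversely, let $x>2$ and let
$\beta'>0$ be small. The pairs $(\gamma/x,2\gamma/x)$ and
$((\gamma-\beta')/(x-2),\beta')$ lie in $\Theta$ and have the tuned rate $1/x$. As
$\beta'\to0$, we have $1/\delta^\times(\gamma/x,\beta')\to\Phi(x)$. Now apply
\eqref{eq:cond-b}.

(2) The function $\delta$ is non-decreasing in both arguments, and
$\delta^\times\ge\delta$. Hence
$\delta^\times(\alpha,\beta')\ge\delta(\min\{\alpha,\alpha'\},\min\{\beta,\beta'\})$. For
comparable pairs this is \eqref{eq:cond-b} with $r=\delta$. For the converse, label two
incomparable pairs so that $\alpha<\alpha'$ and $\beta'<\beta\le\gamma$. Then
$\beta'<2\alpha$, and $\delta^\times(\alpha,\beta')=\alpha/(2\alpha+\gamma-\beta')$ is
strictly smaller than both $\delta(\alpha,\beta)$ and $\delta(\alpha',\beta')$.
\end{proof}

\section{Sequential Screening}\label{sec:sequential}

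For the rest of the analysis, let $\kappa=0$, so that all levels $\ell\le L$ are
resolved. Algorithm~\ref{alg:screened} spends one logarithm on the number of levels and
another on the confidence of its decisions. Theorem~\ref{thm:log} requires only one. We
close this gap by testing each level only as long as a wrong decision about it would
matter.

\subsection{Algorithm}

Algorithm~\ref{alg:sequential} replaces the estimation function in \textsc{Descent}.
The levels $\ell\le\sqrt N$ are always kept. A test of any other level draws one block.
It is \emph{positive} if the norm of the block exceeds $9\widehat\nu_\ell$, and
\emph{negative} otherwise. After $j_\ell$ tests, the priority
$2^{-j_\ell}\widehat\nu_\ell^2$ bounds the expected squared error caused by keeping a
level that contains only noise. The function draws $\cO(N)$ blocks. Including the
variance estimates, it costs at most $C\tau\log\tau$ with a known constant $C$, and
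\textsc{Descent} chooses $\tau$ by this bound.

\begin{algorithm}
\caption{Sequential screening}\label{alg:sequential}
\begin{algorithmic}
\Function{SequentialEstimation}{$\bz$, $\tau$}
 \For{$\sqrt N<\ell\le L$}
  \State compute $\widehat\nu_\ell$, set $j_\ell\gets0$, and mark $\ell$ as active
 \EndFor
 \For{$2L+2N$ rounds, while some level is active}
  \State test an active $\ell$ with the largest $2^{-j_\ell}\widehat\nu_\ell^2$, and set
  $j_\ell\gets j_\ell+1$
  \State deactivate $\ell$ if at least half of its tests so far were negative
 \EndFor
 \State $\widehat\bmm_\ell\gets$ average of $\lceil N/(\ell+1)^2\rceil$ blocks,
 for $\ell\le\min\{L,\sqrt N\}$
 \State $\widehat\bmm_\ell\gets$ one fresh block for active $\ell$, and $0$ for
 deactivated $\ell$
 \State \Return $\sum_{\ell=0}^L\pi_B(\widehat\bmm_\ell)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}[Exact Rate for Bounded Kurtosis]\label{thm:seq}
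Let $\kappa=0$. For all $(\alpha,\beta)\in\Theta$ with $\beta\ne\gamma$, \textsc{Descent}
with Algorithm~\ref{alg:sequential} satisfies
\[
 \err(T;\alpha,\beta)\lesssim
 \begin{cases}
  T^{-1/2} & \beta>\gamma,\\
  (T/\log T)^{-\delta(\alpha,\beta)} & \beta<\gamma.
 \end{cases}
\]
Every method that attains $\delta$ on $\Theta$ satisfies the reverse inequalities for
all these exponents.
\end{theorem}

\begin{proof}
The reverse inequalities follow from Theorem~\ref{thm:log}, because
$\delta(\alpha+1,\beta)>\delta(\alpha,\beta)$ for $\beta<\gamma$. For the upper bound, fix
a problem in $\cC(\alpha,\beta)$ and a control, let $\tau$ be large, and put
$\epsilon=\tau^{-\delta(\alpha,\beta)}$. Set $\ell^*=0$ if $\beta>\gamma$, and
$\ell^*=\log_2\tau/(2\alpha+\gamma-\beta)$ if $\beta<\gamma$. With
$c=\min\{\alpha,|\gamma-\beta|/2\}$, the bounds \eqref{eq:class} and \eqref{eq:nu} give
\begin{equation}\label{eq:envelope}
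 g_\ell\coloneqq\min\{\norm{\bmm_\ell},\nu_\ell\}\le B\epsilon\,2^{-c|\ell-\ell^*|}.
\end{equation}
In steps (i)--(iii) we consider the levels $\sqrt N<\ell\le L$ and condition on variance
estimates with $\nu_\ell\le\widehat\nu_\ell\le2\nu_\ell$. We imagine that an infinite
sequence of tests has been drawn for each level. Let $\Lambda_\ell\le\infty$ be the
index of the test at which the level would be deactivated. The $\Lambda_\ell$ are
independent. We call a level \emph{weak} if $\norm{\bmm_\ell}\le\nu_\ell$, and
\emph{strong} otherwise.

(i) \emph{Deactivated levels.} Suppose that $\norm{\bmm_\ell}>36\nu_\ell$. A negative
test deviates from $\bmm_\ell$ by more than $\frac12\norm{\bmm_\ell}$, which has
probability at most $4\nu_\ell^2/\norm{\bmm_\ell}^2$. The running fractions of negative
tests form a non-negative backward martingale. Doob's maximal inequality thus gives
$\PP(\Lambda_\ell<\infty)\le8\nu_\ell^2/\norm{\bmm_\ell}^2$. If
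$\norm{\bmm_\ell}\le36\nu_\ell$, then $\norm{\bmm_\ell}\le36g_\ell$. So on every level,
\begin{equation}\label{eq:discard}
 \norm{\bmm_\ell}\,\PP(\Lambda_\ell<\infty)^{1/2}\le36g_\ell .
\end{equation}

(ii) \emph{The number of rounds.} On a weak level, a positive test deviates from
$\bmm_\ell$ by more than $8\nu_\ell$, which has probability at most $\frac1{64}$. Hence
\begin{equation}\label{eq:lifetime}
 \PP(\Lambda_\ell>j)\le2^j64^{-j/2}=4^{-j},\qquad
 \EE[2^{\Lambda_\ell}]\le\sum_{j\ge1}2^j4^{1-j}=4 .
\end{equation}
By Markov's inequality, the event
$E\coloneqq\{\sum_{\ell\text{ weak}}\Lambda_\ell\le2L+N\}$ fails with probability at most
$4^L2^{-2L-N}\le\tau^{-2}$.

Let $k_\ell$ be the least integer $j\ge0$ with
$2^{-j}\widehat\nu_\ell^2\le\epsilon^2N^{-3}$. On a strong level,
$\widehat\nu_\ell\le2g_\ell$. By \eqref{eq:envelope}, $k_\ell=\cO(\log N)$ on strong
levels, and $k_\ell=0$ on all but $\cO(\log N)$ of them. For large $\tau$, therefore,
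$\sum_{\ell\text{ strong}}k_\ell\le N$, and on $E$ we have
\begin{equation}\label{eq:rounds}
 \sum_\ell\min\{k_\ell,\Lambda_\ell\}\le2L+2N .
\end{equation}
We claim that on $E$ every level that is active at the end has $j_\ell\ge k_\ell$.
Suppose that one has $j_\ell<k_\ell$. Its priority exceeded $\epsilon^2N^{-3}$
throughout. So all $2L+2N$ rounds took place, and each tested a level whose priority
exceeded this value. At the end, all levels then satisfy
$j_\ell\le\min\{k_\ell,\Lambda_\ell\}$, with strict inequality on the level in question.
Since $\sum_\ell j_\ell=2L+2N$, this contradicts \eqref{eq:rounds}.

(iii) \emph{Active levels.} The final block of an active level is independent of the
tests. On $E$, it therefore contributes a root mean square error of at most
$\nu_\ell\,\PP(E\cap\{\ell\text{ stays active}\})^{1/2}$. For a strong level this is at
most $\nu_\ell=g_\ell$. For a weak level, (ii) and \eqref{eq:lifetime} bound it by
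$\nu_\ell\,\PP(\Lambda_\ell>k_\ell)^{1/2}\le\widehat\nu_\ell2^{-k_\ell}\le\epsilon N^{-3/2}$.

(iv) \emph{Summation.} A variance estimate or the event $E$ fails with probability
$\cO(N\tau^{-2})$, and the levels $\ell\le L$ never contribute more than
$2B(L+1)=\cO(N)$. We add the bounds from \eqref{eq:discard} and (iii), the sampling
errors of the levels $\ell\le\sqrt N$, the means of the levels above $L$, and the
failure events. The root mean square error of the estimator is at most a constant times
\[
 \epsilon\sum_{\ell>\sqrt N}2^{-c|\ell-\ell^*|}
 +\frac{\epsilon}{\sqrt N}
 +\sum_{\ell\le\sqrt N}\frac{(\ell+1)\,n_\ell(\beta)}{\sqrt N}
 +\tau^{-\alpha/\gamma}+\frac{N^{3/2}}{\tau}.
\]
If $\beta<\gamma$, the third term is $\tau^{-1/2+o(1)}$ and $\delta<\frac12$, so the sum is
$\cO(\epsilon)$. If $\beta>\gamma$, then $\epsilon=\tau^{-1/2}$, $\ell^*=0$ and
$\alpha/\gamma>\frac12$, so each term is $\cO((N\tau)^{-1/2})$. A large budget $T'$ allows
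$\tau$ of order $T'/\log T'$, and for bounded budgets the error is bounded.
Lemma~\ref{lem:descent} completes the proof.
\end{proof}

\section{Outlook and Conclusion}\label{sec:conclusion}

We determined how far the error bound of budgeted MLSGD extends to methods that do not
know the bias and variance exponents. With upper bounds on the bias and the variance
alone, a polynomial loss is unavoidable, and Theorem~\ref{thm:main} describes every way
in which it can be distributed over the classes. A known monotone relation between the
exponents, such as $\beta=2\alpha$, removes this loss. So does a uniform kurtosis bound,
which leaves exactly one logarithm for $\beta<\gamma$. A bound that allows the kurtosis
to grow like a positive power of $1/h$ does not.

These are worst-case statements, and the hard problems depend on the budget. They do not
contradict \cite[Corollary~6.2]{BS}, which concerns optimally chosen batches. Nor do
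they exclude that regression works on a problem whose level statistics follow exact
power laws, or that a method gains from inspecting the coefficient itself.

Several questions remain open. We have not determined the exact logarithmic factors for
$\kappa>0$ or for $\beta=\gamma$. Our algorithms use the constants $B$ and $\kappa$, and
we have neither optimized their numerical constants nor tested them experimentally.
Finally, it would be useful to prove kurtosis bounds for the level differences of the
log-normal example in \cite{BS}. This needs lower bounds on their variances in addition
to the usual error estimates.

\end{document}
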